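# Sharp Iteration Bounds for Smoothed Reweighted Projection onto the Non-convex Quasi-norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative reweighted methods project onto the $\ell_p$ quasi-norm ball, $0<p<1$, by smoothing the constraint and projecting onto inscribed weighted $\ell_1$ balls. An et al. observed that a tighter, localized smoothing reaches the boundary of the ball sooner. We determine how much any choice of smoothing can achieve. Starting from the origin, the best sequence of concave smoothings needs, in the worst case,
$$p^{-p/(1+p)}\,n^{(1-p)/(1+p)}\,\big(\ln(1/\delta)+O_p(1)\big)$$
iterations to reach relative boundary residual $\delta$ as the dimension $n$ grows. On Gaussian signals, over a polynomial range of radii, we find the exact asymptotic iteration count. There the localized smoothing is asymptotically optimal among all smoothings, and it gains exactly the factor $(1-p)^{-(1-p)/(2p)}<\sqrt e$ over the classical one. Finally, if arbitrary weights may be chosen from past iterates and multipliers, the optimal number of projections is $\Theta(n^{(1-p)/\max\{1+p,\,2-p\}})$. Coordinate-dependent weights therefore improve the exponent precisely when $p<1/2$.

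## 1 Introduction

Constraints on the $\ell_p$ quasi-norm are a standard way to promote sparsity, and projected gradient methods for such models must project onto a non-convex ball at every step [2]. After removing signs, this projection problem reads
$$\min_{x}\ \tfrac12\|x-y\|_2^2\qquad\text{s.t. } x\in B:=\{x\in\mathbb R^n_+:\|x\|_p^p\le\gamma\},\tag{1}$$
where $0<p<1$, $\gamma>0$, and the signal $y\in\mathbb R^n_+$ lies outside $B$.

Several methods address (1). Das Gupta and Kumar used a branching search [3], and Won et al. applied bisection to the Lagrangian dual [4]. Yang et al. introduced the iteratively reweighted $\ell_1$ ball projection algorithm (IRBP), which replaces $t^p$ by $(t+\epsilon)^p$, linearizes the constraint, and projects onto the resulting weighted $\ell_1$ ball [5]. They proved an $O(1/\sqrt k)$ rate for its optimality residuals. A hybrid with Frank–Wolfe steps has a comparable guarantee [6].

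An et al. [1] replaced the shifted smoothing in IRBP by the localized smoothing of Lu [7], which changes $t^p$ only on $[0,\epsilon]$. Their algorithm, ERBP, has larger subproblem balls, and their Figure 2 shows its iterates moving from the origin to the boundary of $B$ in fewer steps. This raises a question: **how quickly can any smoothing, under any schedule, bring the iterates to the boundary?** Tight majorizations have been studied for nuclear norm minimization [8], and iteration lower bounds are known for Frank–Wolfe on convex $\ell_p$ balls [9]. For reweighted projection onto $B$, we know of no earlier lower bound, and of no sharp dependence on the dimension.

In this paper we answer the question in three settings. Let $N(y,\delta)$ be the least number of iterations in which some sequence of concave smoothings moves from the origin to a point with $\|x\|_p^p\ge(1-\delta)\gamma$. The sequence may be chosen with full knowledge of $y$. Put $\rho_n=p^{p/(1+p)}n^{-(1-p)/(1+p)}$. Theorems 1 and 2 show that, for fixed $\delta\in(0,1)$,
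$$\ln\frac1\delta-o(1)\ \le\ \rho_n\sup_yN(y,\delta)\ \le\ \ln\frac1\delta+\frac{p}{2(1-p)}+o(1).\tag{2}$$
Theorem 3 gives the exact asymptotics for Gaussian signals, the type tested in [1], and compares the two known smoothings with the best possible one. Theorem 4 allows every coordinate its own weight and finds a transition at $p=1/2$.

The lower bounds use two classical ideas: instances that reveal one coordinate per step [10], and averaging over random inputs [11]. The upper bound in (2) uses a smoothing with a kink, similar in shape to the capped $\ell_1$ penalty [12].

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\mathcal I(x)$ for the support of $x$. The tangent to $t^p$ at $z>0$ is
$$\ell_z(t)=(1-p)z^p+pz^{p-1}t\ \ge\ t^p .$$
We set $\kappa=n^{1-1/p}$, so that $\rho_n=(p\kappa)^{p/(1+p)}$. Asymptotic notation refers to $n\to\infty$. Implied constants may depend on fixed parameters such as $p$ and $\delta$, but not on $y$ or on the iteration.

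Section 2 sets up the general algorithm. Section 3 proves (2). Section 4 treats random signals, and Section 5 summarizes.

## 2 Smoothed projection onto the $\ell_p$ quasi-norm ball

The stopping tests in [1, 5] use the residuals
$$\alpha(x,\lambda)=\sum_i|(y_i-x_i)x_i-\lambda px_i^p|,\qquad \beta(x)=\gamma-\|x\|_p^p .$$
By scaling we take $\gamma=1$, except in Section 4.1 and in the general description of the algorithm.

For $a\in\mathbb R^n_+$, let
$$C(a)=\Big\{(a_i\pi_i)_{i\in[n]}:\ \pi\ge0,\ \sum_i\pi_i\le1\Big\}$$
be the weighted $\ell_1$ ball with semi-axes $a_i$. By Hölder's inequality and its equality case, $C(a)\subseteq B$ if and only if $\sum_ia_i^{p/(1-p)}\le1$. The first lemma shows that, for projections onto such balls, reaching the boundary already gives approximate stationarity.

**Lemma 1.** *Let $x$ be the projection of $y$ onto $C(a)\subseteq B$, and let $\nu=\langle y-x,x\rangle$. Then $\alpha(x,\nu/p)\le2\|y\|_\infty\sqrt{\beta(x)/p}$.*

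*Proof.* The optimality conditions give $(y_i-x_i)x_i=\nu\pi_i$, where $x_i=a_i\pi_i$. We may assume $\nu>0$, so that $\sum_i\pi_i=1$. Since $x_i^p=(\pi_ix_i^p)^{p/(1+p)}a_i^{p/(1+p)}$, Hölder's inequality gives
$$\sum_i\sqrt{\pi_ix_i^p}\ \ge\ (1-\beta)^{(1+p)/(2p)}\ \ge\ 1-\frac{1+p}{2p}\beta .$$
Hence $\sum_i(\sqrt{\pi_i}-x_i^{p/2})^2\le\beta/p$. By Cauchy–Schwarz, $\alpha=\nu\sum_i|\pi_i-x_i^p|\le2\nu\sqrt{\beta/p}$. Finally, $\nu\le\|y\|_\infty\|x\|_1\le\|y\|_\infty$. ∎

A *smoothing* is a concave Lipschitz function $\phi$ on $[0,\infty)$ with $\phi(t)\ge t^p$. Its right derivative $\phi'$ is positive. IRBP with a common perturbation uses the *shifted* smoothing $(t+\epsilon)^p$. ERBP uses the *localized* smoothing $\phi_\epsilon(t)=\ell_{\max\{t,\epsilon\}}(t)$. When started at the origin, as in the experiments of [1], both are instances of the following scheme.

> **Algorithm 1**
>
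> **Initialization.** Set $x^0=0$ and $k=0$.
>
> **Step 1.** Choose any smoothing $\phi^k$ with $\sum_i\phi^k(x_i^k)\le\gamma$.
>
> **Step 2.** Let $x^{k+1}$ be the projection of $y$ onto
> $$\Big\{x\ge0:\ \sum_i\big[\phi^k(x^k_i)+(\phi^k)'(x_i^k)(x_i-x_i^k)\big]\le\gamma\Big\}.$$
>
> **Step 3.** Increase $k$ by one and go to Step 1.

Thus $N(y,\delta)$ is the least $k$ for which some run has $\beta(x^k)\le\delta\gamma$. We write $N_{\rm loc}$ and $N_{\rm sh}$ for the same quantity when only localized, or only shifted, smoothings are allowed.

Consider one step $x\to x^+$ with smoothing $\phi$. Define $\epsilon$ by $\phi'(0)=p\epsilon^{p-1}$, and put
$$\theta_i=\frac{\phi'(x_i)}{\phi'(0)}\in(0,1],\qquad c_i=\phi(x_i)+\phi'(x_i)(x_i^+-x_i).$$
We call $c_i$ the *cost* of coordinate $i$. The set in Step 2 lies in $B$ and so excludes $y$. Therefore $x^+$ is the next iterate if and only if, for some *threshold* $T>0$,
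$$x_i^+=(y_i-\theta_iT)_+\quad(i\in[n]),\qquad\sum_ic_i=\gamma.\tag{3}$$
In particular, $y_i-T\le x_i^+\le y_i$, and a zero coordinate becomes positive exactly when $y_i>T$.

The next lemma shows that a step must pay for its mass as if that mass were spread evenly over the coordinates.

**Lemma 2.** *Let $\chi=1$, or let $\chi=1/(1-p)$ if $\phi$ is shifted. Then*
$$c_i\ge(x_i^+)^p,\qquad c_i\ge\chi(1-p)\epsilon^p+p\epsilon^{p-1}\theta_ix_i^+ .$$
*Consequently, every nonempty $Z\subseteq[n]$ satisfies*
$$\sum_{i\in Z}c_i\ \ge\ (\chi|Z|)^{1-p}\Big(\sum_{i\in Z}\theta_ix_i^+\Big)^p.\tag{4}$$

*Proof.* Concavity gives $c_i\ge\phi(x_i^+)$ and $c_i\ge\phi(0)+\phi'(x_i)x_i^+$. It also gives $\phi(0)\ge\phi(\epsilon)-\epsilon\phi'(0)\ge(1-p)\epsilon^p$, while the shifted smoothing has $\phi(0)=\epsilon^p$. With $m=\sum_Z\theta_ix_i^+$, the second bound sums to $\chi|Z|\,\ell_\epsilon(m/(\chi|Z|))$, and (4) follows. ∎

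## 3 Convergence analysis

### 3.1 A lower bound for all smoothings

We first show that a geometrically decaying signal lets the support grow by only one coordinate per iteration.

**Theorem 1.** *Fix $\eta\in(0,1)$. For all large $n$ there is a signal for which every run of Algorithm 1 satisfies*
$$\beta(x^k)\ \ge\ \big(1-(1+\eta)\rho_n\big)^k\qquad\text{for all }k\le\eta n/2 .$$

*Proof.* Put $\rho=(1+\eta)\rho_n$, $K=\lfloor\eta n/2\rfloor$ and $R_j=(1-\rho)^j$. Define $y_i^p=\rho R_{i-1}$ for $i\le K+1$, and $y_i=y_{K+1}$ for larger $i$. Then $\sum_{i\le j}y_i^p=1-R_j$ for $j\le K$, and $y\notin B$ because $(n-K)\rho>1$. It suffices to prove that $\mathcal I(x^k)\subseteq[k]$ for $k\le K$.

Suppose this holds for some $k<K$ and fails for $k+1$. The threshold of that step then satisfies $T<y_{k+2}$. Write $R=R_k$, $Z=[n]\setminus[k]$ and $h=1-(1-\rho)^{1/p}$, so that $h\ge\rho$ and $h\sim\rho/p$. Since $x_{k+1}^+\ge hy_{k+1}$, inequality (4) gives
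$$\sum_{i\in Z}c_i\ \ge\ |Z|^{1-p}h^p\rho R\ \ge\ \big((1-\eta/2)^{1-p}(1+\eta)^{1+p}-o(1)\big)R.\tag{5}$$
The constant on the right exceeds $1$, because $(1-\eta/2)(1+\eta)\ge1$.

We show that the first $k$ coordinates cannot leave this much room. For $i\le k$,
$$c_i\ge(y_i-\theta_iT)^p\ge y_i^p-\theta_iTy_i^{p-1},\tag{6}$$
and
$$\sum_{i\le k}Ty_i^{p-1}\ \le\ y_{k+1}^p\sum_{j\ge1}(1-h)^{j(1-p)}\ \le\ \frac R{1-p}.\tag{7}$$
Hence $\sum_Zc_i=O(R)$, and Lemma 2 gives $n\epsilon^p=O(R)$. For $i\le k$ we have $y_i^p\ge\rho R$, so
$$(\epsilon/y_i)^{1-p}=O\big((n\rho)^{-(1-p)/p}\big)=O(\rho^2).$$

Now let $i\le k$ satisfy $c_i<y_i^p$. Since $x_i^+\ge hy_i$, Lemma 2 gives $p\epsilon^{p-1}\theta_ihy_i<y_i^p$, and therefore $\theta_i=O(\rho)$. Applying (6) and (7) to these indices yields
$$\sum_{i\le k}c_i\ge1-R-O(\rho)R .$$
Together with (5), this contradicts $\sum_ic_i=1$. ∎

### 3.2 A smoothing that attains the bound

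For $0<\epsilon<\tau$, define
$$\psi_{\epsilon,\tau}=\min\{\ell_\epsilon,\phi_\tau\}.$$
This smoothing is looser than $\phi_\epsilon$. Its advantage is that a coordinate which has just become positive can immediately receive the small weight $p\tau^{p-1}$.

The difference $\ell_\epsilon-\phi_\tau$ is increasing and is negative at $0$. It is nonnegative at $t=\tau^p\epsilon^{1-p}/p$, because there $\ell_\epsilon(t)\ge\max\{\tau^p,t^p\}\ge\phi_\tau(t)$. Thus $\psi_{\epsilon,\tau}$ equals $\ell_\epsilon$ near $0$, and equals $\phi_\tau$ on $[\tau^p\epsilon^{1-p}/p,\infty)$.

Let $x$ be an iterate whose support $A$ consists of all indices with $y_i$ above some level. Put
$$\tau=\min_{i\in A}y_i,\qquad U=\max_{i\notin A}y_i,\qquad R=1-\sum_{i\in A}y_i^p .$$
With $z_i=\max\{x_i,\tau\}\le y_i$, define the linearization error
$$E=\sum_{i\in A}\big(\ell_{z_i}(y_i)-y_i^p\big)\ \le\ \sum_{i\in A}pz_i^{p-1}(y_i-z_i).\tag{8}$$
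When $A$ is empty, we use $\ell_\epsilon$ in place of $\psi_{\epsilon,\tau}$. The following lemma provides two kinds of step.

**Lemma 3.**

*(i) (Admission.) Let $0<T<U$, $m=\sum_{i\notin A}(y_i-T)_+$ and $\zeta=(m/(nT))^{1-p}$. Assume $\zeta<1$, $(m/\kappa)^p\le R-E$, and*
$$x_i\ge\tau^p(m/n)^{1-p}/p\qquad(i\in A).\tag{9}$$
*Then some step has threshold $T$. Its result has support $\{i:y_i>T\}$, satisfies $y_i-x_i^+\le\zeta T$ on $A$, and has error $E^+\le2\zeta$.*

*(ii) (Correction.) If $A\ne\varnothing$ and $E<R$, then some step keeps the support and makes $x_A^+$ arbitrarily close to $y_A$.*

*Proof.* (i) For $0<\epsilon\le m/n$, condition (9) shows that $\psi_{\epsilon,\tau}$ linearizes to $\ell_{z_i}$ on $A$ and to $\ell_\epsilon$ off $A$. Step 1 is satisfied, since
$$\sum_i\psi_{\epsilon,\tau}(x_i)\le1-R+E+n\epsilon^p\le1-R+E+(m/\kappa)^p\le1 .$$
Fix $T$ and define $x^+$ by the first part of (3). The total cost is continuous in $\epsilon$ and tends to infinity as $\epsilon\downarrow0$. At $\epsilon=m/n$ it is at most $1-R+E+(m/\kappa)^p\le1$. So it equals $1$ for some $\epsilon\le m/n$.

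For $i\in A$ we then have $y_i-x_i^+=T(\epsilon/z_i)^{1-p}\le\zeta T$. All the new tangent points $z_i^+$ exceed $T$. By (8), the old indices contribute at most $|A|T^p\zeta\le\zeta$ to $E^+$. The new indices contribute at most $T^{p-1}m\le\zeta$, where we used that $m\le\kappa$ implies $m\le(m/n)^{1-p}$.

(ii) Use $\psi_{\epsilon,\tau}$ with threshold $\tau$ and let $\epsilon\downarrow0$. Coordinates outside $A$ remain zero, $x_i^+\to y_i>x_i$ on $A$, and the total cost tends to $1-R+E<1$. Add a positive constant to the smoothing to make the total cost $1$. Step 1 holds because $x^+\ge x$. ∎

We call $m$ the *mass* of the threshold $T$. To collect a given mass, an admission must either lower the threshold substantially or admit many coordinates. The next lemma quantifies this tradeoff.

**Lemma 4.** *Let $A_0\subseteq[n]$ and $A_{k+1}=A_k\cup\{i:y_i>T_k\}$ for $0\le k<N$, where $T_k\ge0$. Put $m_k=\sum_{i\notin A_k}(y_i-T_k)_+$ and $U_k=\max_{i\notin A_k}y_i$, with an empty maximum equal to $0$. Suppose that $R_k=r-\sum_{i\in A_k}y_i^p$ is positive for all $k\le N$, where $r$ is a constant.*

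*(i) If $m_k\ge\kappa'R_k^{1/p}>0$ for all $k<N$, then*
$$N\le(p\kappa')^{-p/(1+p)}\Big(\ln\frac{R_0}{R_N}+\frac p{2(1-p)}\Big).$$

*(ii) If $m_k\ge m>0$ for all $k<N$, then $N^2\le R_0U_0^{1-p}/((1-p)m)$.*

*Proof.* Let $b=m_k/(U_k-T_k)\ge1$. Each admitted entry satisfies
$$(y_i/U_k)^p\ge y_i/U_k\ge(y_i-T_k)/(U_k-T_k).$$
Hence
$$U_{k+1}\le U_k-m_k/b,\qquad R_{k+1}\le R_k-bU_k^p.\tag{10}$$
It follows that $(U_k^{1-p}-U_{k+1}^{1-p})(R_k-R_{k+1})\ge(1-p)m_k$. Summing square roots and applying Cauchy–Schwarz proves (ii).

For (i), put $\rho=(p\kappa')^{p/(1+p)}$, $v=U(\rho R)^{-1/p}$ and
$$\Phi(U,R)=\ln R+\frac p{2(1-p)}\min\{v,1\}^{1-p}.$$
Where $v<1$,
$$\partial_R\Phi=\frac{1-v^{1-p}/2}R\ge\frac1{2R},\qquad\partial_U\Phi=\frac p2v^{-p}(\rho R)^{-1/p}.$$
So $\Phi$ is nondecreasing in both variables.

Traverse the segment from $(U_k,R_k)$ to $(U_k-m_k/b,\ R_k-bU_k^p)$ in unit time. At a point $(U,R)$ of it, $U$ decreases at speed at least $\kappa'R^{1/p}/b$, and $R$ at speed at least $bU^p=b\rho Rv^p$. Where $v>1$, $\Phi$ decreases at rate at least $b\rho v^p\ge\rho$. Where $v<1$, the identity $p\kappa'=\rho^{1+1/p}$ shows that the rate is at least
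$$\frac\rho2\Big(bv^p+\frac1{bv^p}\Big)\ge\rho .$$
The segment meets $v=1$ at most twice. By (10), each step therefore lowers $\Phi$ by at least $\rho$, which proves (i). ∎

We can now match Theorem 1.

**Theorem 2.** *Fix $\delta,\xi\in(0,1)$. For all large $n$ and every signal,*
$$N(y,\delta)\le\frac1{(1-\xi)\rho_n}\Big(\ln\frac1\delta+\frac p{2(1-p)}\Big)+O\big(n^{(1-p)/2}\big).$$

*Proof.* Let $y_*$ be the largest entry of $y$ with $\sum_{y_i\ge y_*}y_i^p>1-\delta$. Then $\sum_{y_i>y_*}y_i^p\le1-\delta$, and so $ny_*^p>\delta$. We construct a run in three stages.

In the first two stages, all thresholds are at least $y_*$, so $R\ge\delta$. Every admission will have
$$(m/\kappa)^p\le(1-\xi)R,\qquad\zeta\le\tfrac12\min\{p,\xi\delta\}.\tag{11}$$
Every correction will be accurate enough that $E\le\xi\delta$ and $x_i\ge\tau/2$ on the support. Thus $E\le\xi\delta$ throughout, and (9) holds after each correction. Lemma 3 then applies at every step, provided that we verify (9) whenever a correction is omitted.

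*Stage 1: $U>T_*:=\max\{\kappa,y_*\}$.* Let $\bar m=\kappa((1-\xi)R)^{1/p}$, and let $\bar T\in\mathbb R$ be the threshold with mass $\bar m$. If $\bar T\le T_*$, admit with $T_*$ and correct, which ends the stage.

Otherwise, let $W$ be the interval of thresholds with mass in $[(1-\xi)\bar m,\bar m]$. There are two cases.

- Some $T\in W$ avoids all the intervals $(y_i-\kappa y_i^p/p,\ y_i)$ with $i\notin A$. Admit with $T$ and omit the correction. Every positive entry of $x^+$ is then at least $\tau^+-T\ge\kappa(\tau^+)^p/p$, which gives (9) at the next step for every mass at most $\kappa$.
- No such $T$ exists. Admit with $\bar T$ and correct.

In this stage $\zeta\le n^{p-1}$, so (11) holds. Lemma 4(i), with $\kappa'=(1-\xi)^{1+1/p}\kappa$, bounds the number of admissions by one plus the main term of the theorem.

To count the corrections in the second case, suppose that $q$ entries are admitted and that their $p$th powers sum to $\Delta$. Then $\Delta\ge q\kappa^p$. The interval $W$ has length at least $\xi\bar m/q$, and it is covered by intervals of total length $\kappa\Delta/p$. Hence
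$$\Delta^2\ge p\xi(\bar m/\kappa)\kappa^p .$$
Each such step lowers $R$ by $\Delta$, so there are $O(\kappa^{-p/2})=O(n^{(1-p)/2})$ of them.

*Stage 2: $y_*<U\le\kappa$.* Use the threshold with mass $\sigma\kappa$, or $y_*$ if that is larger, and always correct. Here $\zeta\le(\sigma\delta^{-1/p})^{1-p}$, so (11) holds for a small constant $\sigma$. By Lemma 4(ii), this stage takes $O(\kappa^{-p/2})$ steps.

*Stage 3: $U=y_*$.* Let $P=\{i:y_i=y_*\}$ and $S=A\cup P$. Admit with a threshold just below $y_*$. The new iterate $x$ has support $S$, and we can make $y_A-x_A$, $x_P$ and $E$ arbitrarily small. If $\sum_Sy_i^p<1$, one correction gives $\beta<\delta$.

Otherwise $|P|y_*^p\ge\delta$. Put $t=(\delta/(2|P|))^{1/p}<y_*$. For $i\in S$, let $z_i=\max\{x_i,t\}$ and $g_i=(y_i-z_i)z_i^{1-p}$. A subscript $P$ denotes the common value on $P$. If the admission threshold is close enough to $y_*$, then
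$$t=z_P\le z_i<y_i,\qquad g_i\le g_P\quad(i\in S),\qquad\sum_Sz_i^p\le1-\frac\delta2.\tag{12}$$

Given (12), take a step with $\psi_{\epsilon,t}$ for small $\epsilon$. It linearizes to $\ell_{z_i}$ on $S$, so $x_i^+=(y_i-\mu z_i^{p-1})_+$ there, with $\mu=T\epsilon^{1-p}$. Since $\sum_S\ell_{z_i}(y_i)>1$, the number $\mu$ stays bounded away from zero as $\epsilon\downarrow0$, and so $T\to\infty$. We can therefore ensure that the coordinates outside $S$ remain zero and have total cost $c_0\le\delta/2$. Step 1 then holds by (12).

The ratios $r_i=x_i^+/z_i$ satisfy
$$r_i=\big(1+(g_i-\mu)z_i^{p-2}\big)_+,\qquad p\sum_Sz_i^p(r_i-1)=1-c_0-\sum_Sz_i^p\ge0.\tag{13}$$
Some $r_i$ is at least $1$, so $g_P\ge\mu$. It follows that $r_P\ge1$ and $r_i\le r_P$ for all $i\in S$. Also $x_i^+\ge x_P^+>0$, and
$$(y_i-x_i^+)(x_i^+)^{1-p}=\mu r_i^{1-p}\le\mu r_P^{1-p}.$$
Unless $\beta(x^+)\le\delta$, condition (12) therefore holds again with $z=x^+$ and $t=x_P^+$.

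From the second such step onward, (13) gives $r_P\ge1+\delta/2$. The quantity $|P|t^p$ starts at $\delta/2$ and cannot exceed $1$. Hence this stage ends after $O(1)$ steps. ∎

Since $\rho_nn^{(1-p)/2}\to0$, letting $\eta,\xi\downarrow0$ in Theorems 1 and 2 proves (2).

## 4 Random signals

### 4.1 Gaussian signals

We now compare the localized and shifted smoothings with the best possible one, each under its best schedule.

**Theorem 3.** *Let the $y_i$ be absolute values of independent standard normal variables. Fix $\delta\in(0,1)$ and $\frac{1-p}{1+p}<\omega<1$. Put $\gamma=n^\omega$, $L=\sqrt{2\ln(n/\gamma)}$ and*
$$\Lambda_n=\frac{(n/\gamma)^{(1-p)/(2p)}}{\sqrt{2L^{1+p}}}\int_0^{1-\delta}\frac{ds}{s^{1/2}(1-s)^{1/(2p)}} .$$
*Then, in probability,*
$$\frac{N(y,\delta)}{\Lambda_n}\to1,\qquad\frac{N_{\rm loc}(y,\delta)}{\Lambda_n}\to1,\qquad\frac{N_{\rm sh}(y,\delta)}{\Lambda_n}\to(1-p)^{-\frac{1-p}{2p}} .$$

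*Proof.* Take $\chi=1/(1-p)$ for $N_{\rm sh}$ and $\chi=1$ otherwise. Set
$$K=\gamma/L^p,\qquad M=\gamma^{1/p}(\chi n)^{1-1/p},\qquad Q=\sqrt{KLM}.$$
By the assumption on $\omega$, both $Q$ and $K/Q$ exceed a positive power of $n$. In each case, the claimed count is $K/(\sqrt2Q)$ times the integral in $\Lambda_n$.

*Properties of the signal.* Let $f(t)=n\sqrt{2/\pi}\,e^{-t^2/2}$, and define
$$s(T)=\frac1K\int_T^\infty f,\qquad m(T,T')=\sum_{T<y_i\le T'}(y_i-T).$$
By Mills' ratio, $T\sim L$ and $f(T)\sim KLs(T)$ when $s(T)$ stays in a compact subset of $(0,\infty)$. With probability tending to one, the following hold uniformly, for any fixed $\eta>0$.

(a) We have $\max_iy_i=O(L)$, and every interval $I\subseteq[0,\infty)$ contains $(1+o(1))\int_If+O(\ln^2n)$ entries.

(b) If $s(T)\le2$, then $\sum_{y_i>T}y_i^p=\gamma(s(T)+o(1))$.

(c) If $s(T)\le2$, any set of entries above $T$ with $\sum(y_i-T)=O(M)$ has $O(Q)$ elements. Moreover, $s(T')\le1$, $T<T'$ and $m(T,T')=O(M)$ imply $s(T)=s(T')+o(1)$.

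(d) If $s(T')\in[\eta,1]$ and $s(T)=s(T')+vQ/K$ with $v\ge0$ bounded, then $m(T,T')=\big(\frac{v^2}{2s(T')}+o(1)\big)M$.

Property (a) follows from the Gaussian tail bound and from Bernstein's inequality, with a union bound over intervals whose endpoints are $n$-quantiles. For (b), note that all but $o(K)$ of the entries concerned are $(1+o(1))L$.

For (c), at most $O(KLM/Q+\ln^2n)=O(Q)$ entries lie in $(T,T+M/Q]$, and the mass bound allows only $O(Q)$ higher ones. Applying this at the level $\max\{T,s^{-1}(2)\}$ and using (a) gives the second assertion.

For (d), the length $d=T'-T$ is $(1+o(1))vM/(Qs(T'))$. Integrating (a) gives $m(T,T')=(1+o(1))f(T')d^2/2+O(d\ln^2n)$.

*Lower bound.* Fix a small $\eta$ and consider any run. Let $T_k$ be the least threshold in its first $k$ steps, with $T_0=\infty$, and let $s_k=s(T_k)$. The support of $x^k$ lies in $\{i:y_i>T_k\}$. By (b), the run cannot stop until $s_k\ge1-\delta-o(1)$.

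Consider a step with $s_k\le1-\delta$ and threshold $T<T_k$. Inequality (4) with $Z=[n]$ gives $\sum_i\theta_ix_i^+\le M$. By (c), $s_{k+1}=s_k+o(1)$, and only $O(Q)$ entries above $T$ have $\theta_i\ge\eta$. Every other entry above $T_k$ costs at least $(1-\eta)y_i^p$. The entries above $T_k$ therefore cost at least $\gamma(s_k-\eta-o(1))$ in total.

Applying (4) to the remaining $(1-o(1))n$ indices gives $m(T,T_k)\le M(1-s_k+2\eta)^{1/p}$. For $s_k\ge\eta$, property (d) and the monotonicity of the mass in $T$ yield
$$s_{k+1}-s_k\le(1+o(1))\frac QK\sqrt{2s_k}\,(1-s_k+2\eta)^{1/(2p)} .$$
Divide by $\sqrt{2s_k}\,(1-s_k+2\eta)^{1/(2p)}$ and sum over the steps. The left side becomes a Riemann sum over $[\eta,1-\delta]$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves the lower bounds.

*Upper bound.* Both families are continuous in $\epsilon$, together with their derivatives, and satisfy
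$$\phi(0)=\chi(1-p)\epsilon^p,\qquad\phi(t)\le t^p+\phi(0),\qquad\phi'(t)\le pt^{p-1}.$$
Suppose that $x^k$ has support $A=\{i:y_i>T_k\}$, and put
$$F_k=\sum_{i\in A}p(x_i^k)^{p-1}(y_i-x_i^k).$$
For a threshold of mass $m>0$, the total cost at $\epsilon=m/(\chi n)$ is at most
$$\sum_{i\in A}y_i^p+F_k+\gamma(m/M)^p.\tag{14}$$
If (14) is at most $\gamma$, the continuity argument of Lemma 3(i) gives a valid step with this threshold and with $\epsilon\le m/(\chi n)$.

Fix $\eta<\delta/4$, and put $T_{-1}=T_0=\infty$. While $s_k<1-\delta+\eta$, let $\bar m=M(1-s_k-\eta)^{1/p}$, and let $W$ be the interval of thresholds with mass in $[(1-\eta)\bar m,\bar m]$. If $F_k\le\eta\gamma/2$, then (b) and (14) show that every threshold in $W$ is attainable. We choose $T_{k+1}\in W$ so that $F_{k+1}=o(\gamma)$, uniformly in $k$.

By (c), the interval $(\min W,T_{k-1}]$ contains $O(Q)$ entries, and so $|W|=\Omega(M/Q)$. For each $i$, the average of $(y_i-T)^{p-1}\mathbf 1_{\{y_i>T\}}$ over $T\in W$ is at most $|W|^{p-1}/p$. We may therefore choose $T_{k+1}$ with
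$$\sum_{T_{k+1}<y_i\le T_{k-1}}(y_i-T_{k+1})^{p-1}=O\big(Q(M/Q)^{p-1}\big).$$
Since $x_i^{k+1}\ge y_i-T_{k+1}$, these entries contribute $O(KL^2(M/Q)^p)$ to $F_{k+1}$. This is $o(\gamma)$, because $M/Q=Q/(KL)$ is polynomially small.

An entry above $T_{k-1}$ has $x_i^k\ge T_{k-1}-T_k=\Omega(M/Q)$. Since $\epsilon\le M/n$, it has $\theta_i\le(\epsilon/x_i^k)^{1-p}=o(1)$, and hence $x_i^{k+1}=(1-o(1))y_i$. These entries also contribute $o(\gamma)$, which completes the induction. The same estimate gives $\|x^{k+1}\|_p^p=\gamma(s_{k+1}-o(1))$, so the run succeeds once $s_k\ge1-\delta+\eta$.

For $s_k\ge\eta$, property (d) gives
$$s_{k+1}-s_k\ge(1-o(1))\frac QK\sqrt{2(1-\eta)s_k}\,(1-s_k-\eta)^{1/(2p)},$$
which yields the required integral as $\eta\downarrow0$.

It remains to count the steps with $k\ge1$ and $s_k<\eta$. The constants in this paragraph do not depend on $\eta$. With $d=T_k-T_{k+1}$, property (a) gives
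$$M=O\big(f(T_{k+1})d^2+d\ln^2n\big).$$
The lengths $d$ sum to $O(L)$. Hence only $O(L^2+L\ln^3n/M)=o(K/Q)$ steps have $d\ge\min\{1/L,M/\ln^3n\}$. In every other step, $f$ varies by a bounded factor on $[T_{k+1},T_k]$, and so $\int_{T_{k+1}}^{T_k}\sqrt f=\Omega(\sqrt M)$. Since
$$\int_{s^{-1}(2\eta)}^\infty\sqrt f=O\big(\sqrt{\eta K/L}\big),$$
there are $O(\sqrt\eta\,K/Q)$ such steps. Letting $\eta\downarrow0$ completes the proof. ∎

Because $\ln\frac1{1-p}<\frac p{1-p}$, the gain from localization is always less than $\sqrt e$. It is about $1.47$ for $p=0.4$ and $1.36$ for $p=0.6$. For comparison, Table 2 of [1] reports iteration ratios of $1.37$ and $1.18$ at its largest radius and coarser tolerance. Those runs use a particular schedule in a fixed dimension, so they are not a test of the theorem. Note also that the integral in $\Lambda_n$ stays bounded as $\delta\downarrow0$ exactly when $p>1/2$.

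### 4.2 Coordinate-dependent weights

Algorithm 1 gives all zero coordinates the same weight. We now remove this restriction, and return to $\gamma=1$.

A *reweighting method* accesses $y$ only through queries. A query is a ball $C(a)\subseteq B$. Its answer is the projection $x$ of $y$ onto $C(a)$, together with the least $\nu\ge0$ such that $x_i=(y_i-\nu/a_i)_+$ whenever $a_i>0$. Queries may be adaptive and randomized, and only queries are counted. This model includes IRBP with a vector perturbation and with any initialization independent of $y$.

**Theorem 4.** *Let $G=n^{(1-p)/\max\{1+p,\,2-p\}}$ and $\delta\in[0,1)$.*

*(i) For all large $n$, every reweighting method has a signal on which, with probability at least $2/3$, its first $\lfloor(1-\delta)G/36\rfloor$ answers all satisfy $\beta(x)>\delta$.*

*(ii) Some deterministic reweighting method obtains, for every signal, an answer with $\beta(x)=0$ in $O(G)$ queries. By Lemma 1, this answer is stationary.*

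*Proof.* Call an index *seen* once it has been positive in some answer. Its value $y_i=x_i+\nu/a_i$ is then known.

(i) Put $Y=G^{-1/p}$. Independently for each $i$, let $y_i$ be uniform on $(0,Y)$ with probability $4G/n$, and zero otherwise. Then $\|y\|_p^p$ has mean $4/(1+p)>2$ and variance at most $4/G$. So $y\notin B$ with probability tending to one.

Fix the method's random choices and condition on the answers so far. Given the seen entries, these answers occur exactly when each unseen entry satisfies $y_i\le\nu/a_i$ for every past query with $a_i>0$. The unseen entries thus remain independent. Each is conditioned on an event that contains $\{y_i=0\}$, so its density on $(0,Y)$ is at most $8G/(nY)$.

Consider the next query, and only the unseen indices with $a_i>0$. Put
$$\nu_i=\max\Big\{0,\ \max_{j\ne i}a_j(y_j-a_j)\Big\},$$
which is independent of $y_i$. Since $x_j\le a_j$, we have $\nu\ge\nu_i$. Every index except one maximizer of $a_j(y_j-a_j)$ satisfies $a_i(y_i-a_i)\le\nu_i$. If such an index becomes seen, then
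$$\nu_i/a_i<y_i\le\nu_i/a_i+a_i .$$
The expected number of newly seen indices is therefore at most
$$1+\frac{8G}{nY}\sum_i\min\{a_i,Y\}.\tag{15}$$

Let $r=p/(1-p)$, so that $\sum_ia_i^r\le1$. If $p\ge1/2$, Hölder's inequality bounds the sum in (15) by $n^{1-1/r}$. If $p<1/2$, the inequality $\min\{a_i,Y\}\le a_i^rY^{1-r}$ bounds it by $Y^{1-r}$. In both cases the bound equals $nY/G$, so (15) is at most $9$.

An answer with $\beta\le\delta$ requires at least $(1-\delta)G$ seen indices. By Markov's inequality, this has probability at most $1/4$ within the stated number of queries. Conditioning on $y\notin B$ raises this to at most $1/3$, and averaging gives a fixed signal as claimed.

(ii) We first query until the set $A$ of seen indices satisfies $\sum_Ay_i^p\ge1$.

If $p\ge1/2$, use $a_i=\kappa$ on the unseen indices and $a_i=0$ elsewhere. An answer with $\nu=0$ reveals all remaining entries, and every other answer has mass $\kappa$. Apply Lemma 4(i) to all but the last query, with constant $r=2$ and $\kappa'=2^{-1/p}\kappa$. This gives $O(G)$ queries.

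If $p<1/2$, split $[n]$ into $\lceil n/g\rceil$ blocks of size at most $g=\lceil n^{1/(2-p)}\rceil$. Use $a_i=g^{1-1/p}$ on the unseen indices of one block and $a_i=0$ elsewhere. If $\nu=0$, the block is exhausted and we move to the next. Otherwise the new entries sum to at least $g^{1-1/p}$, so their $p$th powers sum to at least $g^{p-1}$. This takes $O(n/g+g^{1-p})=O(G)$ queries.

Finally, let $z$ be a nearest point of $B$ to the known vector that equals $y$ on $A$ and vanishes elsewhere. Then $\mathcal I(z)\subseteq A$ and $\|z\|_p^p=1$. The query $a_i=z_i^{1-p}$ satisfies $z\in C(a)\subseteq B$, and all points of $C(a)$ vanish off $A$. Its answer is therefore $z$. ∎

## 5 Summary

We have determined how much the choice of smoothing can speed up reweighted projection from the origin. Every sequence of concave smoothings needs order $n^{(1-p)/(1+p)}\ln(1/\delta)$ iterations on some signal, and a kinked smoothing attains the optimal coefficient of $\ln(1/\delta)$. On Gaussian signals in the range of Theorem 3, the localized smoothing used by An et al. cannot be improved to first order. Coordinate-dependent weights improve the worst-case exponent exactly when $p<1/2$.

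These results count projections needed to reach approximate stationarity, and do not address global optimality. The lower bounds do not cover methods that read $y$ to choose a starting support. The schedules in Theorems 2 and 3 inspect the signal. Whether the localized smoothing also attains the worst-case bound (2) remains open.

## References

[1] Q. An, J. Wang, Z. Niu, N. Zhang. Efficient computation of the non-convex quasi-norm ball projection with iterative reweighted approach. arXiv:2412.19541, 2024.

[2] S. Bahmani, B. Raj. A unifying analysis of projected gradient descent for $\ell_p$-constrained least squares. *Appl. Comput. Harmon. Anal.* 34, 2013.

[3] M. Das Gupta, S. Kumar. Non-convex p-norm projection for robust sparsity. *ICCV*, 2013.

[4] J.-H. Won, K. Lange, J. Xu. A unified analysis of convex and non-convex $\ell_p$-ball projection problems. arXiv:2203.00564, 2022.

[5] X. Yang, J. Wang, H. Wang. Towards an efficient approach for the nonconvex $\ell_p$ ball projection: algorithm and analysis. *J. Mach. Learn. Res.* 23(101):1–31, 2022.

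[6] X. Yang, H. Wang, Y. Zhu, X. Wang. Minimization over the nonconvex sparsity constraint using a hybrid first-order method. arXiv:2104.04400.

[7] Z. Lu. Iterative reweighted minimization methods for $\ell_p$ regularized unconstrained nonlinear programming. *Math. Program.* 147, 2014.

[8] C. Kümmerle, T. Masak, D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.

[9] J. Halbey, C. Roux, S. Pokutta. Curvature-dependent lower bounds for Frank–Wolfe. arXiv:2605.10595, 2026.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[11] A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

[12] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* 11, 2010.
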